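# Subgradient extragradient methods with unbounded stepsizes for equilibrium problems: a $\sqrt{\ln k}$ growth threshold under monotonicity or an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh, Thuong and Vinh proved the weak convergence of an inertial subgradient extragradient method for pseudomonotone Lipschitz-type equilibrium problems in Hilbert spaces. Their stepsize is multiplied by $1+\epsilon_k$ whenever a test is passed, and $\sum\epsilon_k<\infty$ is required. We study the same algorithm, with no linesearch and no upper bound on the stepsizes, under the weaker condition $\sum_{j\le k}\ln(1+\epsilon_j)=o(\sqrt{\ln k})$. We assume that a solution exists and that the inertial terms have polynomially decaying tails. The iterates then converge weakly if the bifunction is monotone up to a weight lying between two positive constants, and strongly if it is pseudomonotone and a Hölder error bound holds. Neither result needs weak continuity. Among sequences $\epsilon_k\to0$, the growth condition is necessary and sufficient for convergence on the whole second class. For monotone problems, $o$ cannot be replaced by $O$. For the full pseudomonotone class, summability cannot be weakened at all.

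**Keywords** Equilibrium problem · Subgradient extragradient method · Increasing stepsizes · Pseudomonotone bifunction · Error bound

**Mathematics Subject Classification** 47J25 · 65K15 · 90C33

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $f:\mathcal H\times\mathcal H\to\mathbb R\cup\{+\infty\}$ satisfies $C\subset\operatorname{int}\operatorname{dom}f(x,\cdot)$ for all $x$. We consider the equilibrium problem

$$\text{find }x^*\in C\text{ with }f(x^*,y)\ge0\text{ for all }y\in C,\tag{1}$$

and write $S$ for its solution set. The usual hypotheses, numbered as in [1], are the following.

- **(C1)** $f$ is pseudomonotone on $C$: for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **(C2)** Each $f(\cdot,y)$ is weakly upper semicontinuous on $C$.
- **(C3)** Each $f(x,\cdot)$ is convex and lower semicontinuous.
- **(C4)** For some $c>0$ and all $x,y,z\in\mathcal H$,
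$$f(x,z)\le f(x,y)+f(y,z)+c\|x-y\|^2+c\|y-z\|^2.$$
- **(C5)** $S\ne\emptyset$.

The qualification condition (C6) of [1] follows from the assumption on the domains.

Problem (1) covers variational inequalities, saddle point problems and Nash equilibria [2]. Korpelevich's extragradient method [10] was adapted to it in [17]. Yang and Liu [20] combined the half-space technique of Censor, Gibali and Reich [5] with nonincreasing stepsizes that do not require knowledge of $c$. Building on a rule of Hoai, Vinh and Chung [8], Anh, Thuong and Vinh [1] proposed the update

$$\lambda_{k+1}=\begin{cases}\mu_1\delta_k/\eta_k,&\text{if }\lambda_k\eta_k>\mu_0\delta_k,\\(1+\epsilon_k)\lambda_k,&\text{otherwise,}\end{cases}\tag{2}$$

where $\eta_k/\delta_k$ is a local estimate of $c$. Their main result [1, Theorem 3.1] gives weak convergence under (C1)–(C5), provided that $\{\epsilon_k\}$ and the bounds $\{\xi_k\}$ on the inertial terms are summable.

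Summable increments also appear in [6, 11, 14]. In (2) they confine the stepsizes below $\lambda_1\prod(1+\epsilon_k)$, however flat the problem is near its solutions. Backtracking [9] avoids such a ceiling, but it discards steps. The methods of Malitsky [12] and of Ou, Themelis and Latafat [16] permit geometric growth for monotone mixed variational inequalities. They use different iterations and rely on differences of operator values, which a general bifunction does not supply. Shen and Kılınç-Karzan [19] study another non-monotone stepsize rule for monotone variational inequalities in $\mathbb R^d$. These works leave the following open.

> **Question.** *How fast may the stepsizes in (2) grow if every step is accepted and no upper bound is imposed?*

Put $E_k=\sum_{j=1}^k\ln(1+\epsilon_j)$. Our conditions on the parameters are

- **(G)** $E_k=o(\sqrt{\ln k})$;
- **(I)** $\sum_{j\ge k}\xi_j=O(k^{-s})$ for some $s>0$.

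For example, $\epsilon_k=1/((k+1)\ln^q(k+1))$ satisfies (G) exactly when $q>1/2$, and is summable only when $q>1$. Condition (I) is slightly stronger than summability. It holds for the choices of $\xi_k$ in the experiments of [1].

We treat two classes of problems. Let
$$J_\lambda x=\operatorname*{argmin}_{y\in C}\Big\{\lambda f(x,y)+\tfrac12\|y-x\|^2\Big\},\qquad r(x)=\|x-J_1x\|.$$

- **(M)** There are $\kappa\ge1$ and $\phi:C\to[1,\kappa]$ with $\phi(x)f(x,y)+\phi(y)f(y,x)\le0$ for all $x,y\in C$.
- **(E)** There are $\Gamma,a>0$ and $b\ge0$ with $\operatorname{dist}(x,S)\le\Gamma(1+\|x\|)^b\,r(x)^a$ whenever $r(x)\le1$.

Monotone bifunctions satisfy (M) with $\phi\equiv1$. The algorithm uses neither $\phi$ nor any of these constants. Under (C1), (C3)–(C5) and (I), we prove the following.

1. Condition (G) gives weak convergence under (M) (Theorem 3.1) and strong convergence under (E) (Theorem 4.1). Condition (C2) is not needed.
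2. If $\epsilon_k\to0$ and (G) fails, the method diverges on some problem satisfying (E) (Theorem 6.1).
3. The method can diverge on a monotone problem with $E_k=O(\sqrt{\ln k})$ (Theorem 6.2). For this class we thus find the critical order of growth, though not the critical constant.
4. For every non-summable $\{\epsilon_k\}$, the method diverges on some problem satisfying (C1)–(C5) (Theorem 6.3). An additional assumption such as (M) or (E) is therefore unavoidable.

The proof in [1] rests on the fact that the stepsize is reduced only finitely often. Under (G) there may be infinitely many reductions, and the corresponding steps may move the iterate away from $S$. Up to time $n$ there are $O(1+E_n)$ such steps, each amplifying errors by at most $e^{O(1+E_n)}$. Condition (G) keeps the total amplification below every positive power of $n$.

Section 2 collects auxiliary facts. Sections 3 and 4 prove the convergence theorems, Section 5 specializes them to variational inequalities, and Section 6 contains the counterexamples.

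## 2 Preliminaries

We write $a_n\le n^{-t+o(1)}$ when $a_n=O(n^{-t+\varepsilon})$ for every $\varepsilon>0$.

Let $g$ be proper, convex and lower semicontinuous, and let $K$ be a closed convex set meeting its domain. The minimizer $u$ of $\lambda g+\frac12\|\cdot-x\|^2$ over $K$ satisfies

$$\langle x-u,z-u\rangle\le\lambda(g(z)-g(u))\qquad\forall z\in K.\tag{3}$$

The next two lemmas are versions of standard facts, the second being of Minty type.

**Lemma 2.1** *Assume (C3). If $L=\lambda'/\lambda\ge1$, then $\|x-J_\lambda x\|\le\|x-J_{\lambda'}x\|\le L\|x-J_\lambda x\|$.*

*Proof* Let $u=x-J_\lambda x$ and $v=x-J_{\lambda'}x$. Two applications of (3) give $\langle v-Lu,v-u\rangle\le0$. By the Cauchy–Schwarz inequality, $(\|v\|-\|u\|)(\|v\|-L\|u\|)\le0$. □

**Lemma 2.2** *Assume (C1), (C3) and (C4). Then $f(y,y)=0$ on $C$, and*
$$S=\{z\in C:\ f(y,z)\le0\ \ \forall y\in C\}.$$
*In particular, $S$ is closed and convex.*

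*Proof* Condition (C4) gives $f(y,y)\ge0$, and (C1) then gives equality. The inclusion $\subset$ follows from (C1). If $z$ belongs to the right-hand side, (C4) for the triple $(y,z,y)$ yields $f(z,y)\ge-2c\|y-z\|^2$ for all $y\in C$. Hence, for $t\in(0,1]$,
$$tf(z,y)\ge f(z,z+t(y-z))\ge-2ct^2\|y-z\|^2.$$
Divide by $t$ and let $t\to0$. □

**Lemma 2.3** (Opial [15]) *Let $\emptyset\ne S\subset\mathcal H$. If $\lim\|x^k-z\|$ exists for each $z\in S$ and all weak cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

## 3 Algorithm and its convergence

The following is Algorithm 3.1 of [1] without the requirement $\sum\epsilon_k<\infty$. We omit the stopping test $y^k=w^k$, since the iteration remains well defined in that case.

> **Algorithm 3.1**
>
> **Step 0.** Fix $\lambda_1>0$, $0<\mu_1<\mu_0<1/2$, $\theta\in[0,1)$, nonnegative sequences $\{\epsilon_k\}$ and $\{\xi_k\}$, and $x^0,x^1\in C$. Let $k=1$.
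>
> **Step 1.** Pick $\alpha_k\in[0,\theta]$ with $\alpha_k\|x^k-x^{k-1}\|\le\xi_k$, and let
> $$w^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad y^k=J_{\lambda_k}w^k.$$
>
> **Step 2.** Pick a subgradient $g^k$ of $f(w^k,\cdot)$ at $y^k$ such that $w^k-\lambda_kg^k-y^k$ is normal to $C$ at $y^k$. Let
> $$T_k=\{x:\langle w^k-\lambda_kg^k-y^k,x-y^k\rangle\le0\}\supset C,$$
> $$x^{k+1}=\operatorname*{argmin}_{y\in T_k}\Big\{\lambda_kf(y^k,y)+\tfrac12\|y-w^k\|^2\Big\},$$
> $$\eta_k=f(w^k,x^{k+1})-f(w^k,y^k)-f(y^k,x^{k+1}),$$
> $$\delta_k=\|w^k-y^k\|^2+\|y^k-x^{k+1}\|^2.$$
> Define $\lambda_{k+1}$ by (2), increase $k$ by one and go to Step 1.

Conditions (C1) and (C3)–(C5) are in force in this section and the next. The subdifferential sum rule provides $g^k$. By (C4), $\eta_k$ is finite and $\eta_k\le c\delta_k$.

We say that step $k$ *fails* if $\lambda_k\eta_k>\mu_0\delta_k$, and *succeeds* otherwise. A failed step is still accepted. Let $B_n$ count the failures among steps $1,\dots,n$, and put

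$$\nu=1-2\mu_0,\qquad\lambda_*=\min\Big\{\lambda_1,\frac{\mu_1}{2c}\Big\},\qquad L_n=\frac{\lambda_1}{\lambda_*}e^{E_n},$$

$$d_k=\delta_k+\|w^{k+1}-x^{k+1}\|^2,\qquad\ell_k=\begin{cases}2\lambda_k\eta_k,&\text{if step }k\text{ fails},\\0,&\text{otherwise.}\end{cases}$$

Note that $\lambda_*c\le1/4$.

**Lemma 3.1**

(i) *$\lambda_*\le\lambda_k\le\lambda_*L_n$ for $k\le n+1$.*

(ii) *$B_n\le\ln L_n/\ln(\mu_0/\mu_1)$. Hence, under (G), $(KL_n)^{K(B_n+1)}\le n^{o(1)}$ for every constant $K\ge1$.*

(iii) *If $\sum\epsilon_k=\infty$, then $\liminf\lambda_k\ge\mu_1/c_\infty$, where $c_\infty=\limsup\max\{\eta_k,0\}/\delta_k$. Here $0/0=0$ and $\mu_1/0=\infty$.*

*Proof* A failure gives $\mu_1/c\le\lambda_{k+1}<(\mu_1/\mu_0)\lambda_k$. Thus
$$\lambda_*\le\lambda_{n+1}\le\lambda_1e^{E_n}(\mu_1/\mu_0)^{B_n},$$
which proves (i) and the bound on $B_n$. The logarithm of $(KL_n)^{K(B_n+1)}$ is therefore $O((1+E_n)^2)$, and this is $o(\ln n)$ under (G).

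In (iii), if there are finitely many failures, then $\lambda_k\to\infty$. Otherwise $\lambda_k\ge\mu_1\delta_j/\eta_j$, where $j$ is the last failure before $k$, and $j\to\infty$. □

**Remark 3.1** By (iii), non-summable growth gives an asymptotic lower bound on the stepsizes that involves neither $\lambda_1$ nor the global constant $c$. We do not claim that the stepsizes are eventually increasing. Under (G), however, only $o(\sqrt{\ln n})$ of the first $n$ updates decrease them.

**Lemma 3.2** *For all $z\in C$ and $k\ge1$,*

$$\|x^{k+1}-z\|^2\le\|w^k-z\|^2-\nu\delta_k+\ell_k+2\lambda_kf(y^k,z),\tag{4}$$

$$\|w^{k+1}-z\|^2\le\|w^k-z\|^2-\nu d_k+\ell_k+2\xi_{k+1}\|w^{k+1}-z\|+2\lambda_kf(y^k,z),\tag{5}$$

$$-f(y^k,z)\le\lambda_*^{-1}\sqrt{2\delta_k}\,\|y^k-z\|+c\delta_k.\tag{6}$$

*Proof* We start as in [1, Lemma 3.3]. The definition of $T_k$ and (3) give, for $u\in T_k$,

$$\langle w^k-y^k,u-y^k\rangle\le\lambda_k\big(f(w^k,u)-f(w^k,y^k)\big),\tag{7}$$

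$$\langle w^k-x^{k+1},u-x^{k+1}\rangle\le\lambda_k\big(f(y^k,u)-f(y^k,x^{k+1})\big).\tag{8}$$

Adding (7) at $u=x^{k+1}$ to (8) at $u=z$, we obtain

$$\|x^{k+1}-z\|^2\le\|w^k-z\|^2-\delta_k+2\lambda_k\eta_k+2\lambda_kf(y^k,z).\tag{9}$$

This implies (4). Inequality (5) follows from (4) and the identity
$$\|w^{k+1}-z\|^2=\|x^{k+1}-z\|^2-\|w^{k+1}-x^{k+1}\|^2+2\langle w^{k+1}-x^{k+1},w^{k+1}-z\rangle.$$
Finally,
$$\|w^k-z\|^2-\|x^{k+1}-z\|^2\le\delta_k+2\langle w^k-x^{k+1},y^k-z\rangle$$
and $\|w^k-x^{k+1}\|^2\le2\delta_k$. Together with (9) and $\eta_k\le c\delta_k$, this gives (6). □

The next lemma bounds the effect of one failed step, however large its stepsize is.

**Lemma 3.3** *Write $J=J_{\lambda_*}$. For $k\le n$,*

$$\ell_k\le L_n^5\|w^k-Jw^k\|^2.\tag{10}$$

*Moreover, for $w\in\mathcal H$ and $y\in C$,*

$$\|w-Jw\|^2+\|y-Jw\|^2\le2\|w-y\|^2+4\lambda_*f(Jw,y).\tag{11}$$

*Proof* Put $t=1/L_n$, $v=x^{k+1}-y^k$ and $u=y^k+tv\in T_k$. By convexity, (C4) and (7),
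$$t\lambda_kf(y^k,x^{k+1})\ge\lambda_kf(y^k,u)\ge t\langle w^k-y^k,v\rangle-\lambda_kc\big(\|w^k-y^k\|^2+t^2\|v\|^2\big).$$
On the other hand, (8) at $y^k$ gives $\lambda_kf(y^k,x^{k+1})\le\langle w^k-y^k,v\rangle-\|v\|^2$. Since $\lambda_kc\le L_n/4$, we get
$$\|v\|^2\le\tfrac14L_n^2\|w^k-y^k\|^2+\tfrac14\|v\|^2.$$
By Lemma 2.1, $\delta_k\le2L_n^2\|w^k-y^k\|^2\le2L_n^4\|w^k-Jw^k\|^2$. As $\ell_k\le2\lambda_kc\delta_k\le L_n\delta_k/2$, (10) follows.

By (3) and (C4),
$$\langle w-Jw,y-Jw\rangle\le\lambda_*f(Jw,y)+\tfrac14\big(\|w-Jw\|^2+\|y-Jw\|^2\big).$$
The left side equals $\frac12(\|w-Jw\|^2+\|y-Jw\|^2-\|w-y\|^2)$, which proves (11). □

**Lemma 3.4** *Assume (G) and (I), and let $G_n=(2L_n^3)^{B_n}\le n^{o(1)}$. For $z\in S$ and $p\le k\le n+1$,*

$$\|w^k-z\|\le G_n\Big(\|w^p-z\|+\sum_{j>p}\xi_j\Big).\tag{12}$$

*Furthermore, $\sum_{k\le n}d_k\le n^{o(1)}$ and $R_n:=\max_{k\le n}\max\{\|w^k\|,\|w^{k+1}\|,\|y^k\|\}\le n^{o(1)}$.*

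*Proof* For $k\le n$, Lemma 2.2, (10) and (11) give $\ell_k\le2L_n^5\|w^k-z\|^2$. By (4), $\|x^{k+1}-z\|$ is at most $\|w^k-z\|$ after a success and at most $2L_n^3\|w^k-z\|$ after a failure. Since $\|w^{k+1}-x^{k+1}\|\le\xi_{k+1}$, induction yields (12).

Now fix $z$ and take $p=1$. Then $\max_{k\le n+1}\|w^k-z\|\le n^{o(1)}$. At most $B_n$ of $\ell_1,\dots,\ell_n$ are nonzero, so $\sum_{k\le n}\ell_k\le n^{o(1)}$. Summing (5) gives the bound on $\sum_{k\le n}d_k$. The bound on $R_n$ follows from $\|w^k-y^k\|^2\le d_k$. □

Thus $d_k$ is small on average. We need it to be small at the failed steps as well. For variational inequalities, last-iterate bounds are obtained in [4, 7] from a nonincreasing residual. Here we instead bound a weighted mean of the future $d_j$ by the present one. Testing at an average of the $y^j$ is the usual ergodic device, see [13]. The backward recursion on tail sums is in the spirit of [18].

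**Lemma 3.5** *Assume (M). Let $\gamma=\nu^2/1600$, $p\le k\le n$ and $e_j=\ell_j+4R_n\xi_{j+1}$. Then*

$$d_k\le\Big(\frac{2\kappa^2L_n^2}{k-p+1}\Big)^{\gamma}\sum_{j=p}^kd_j+\frac5\nu\sum_{j=p}^ke_j.\tag{13}$$

*Proof* Let $h(x,y)=\phi(x)f(x,y)$, $\tau_j=\lambda_j/\phi(y^j)$ and $Y=\operatorname{conv}\{y^p,\dots,y^k\}$. By (5),

$$-2\tau_jh(y^j,z)\le\|w^j-z\|^2-\|w^{j+1}-z\|^2-\nu d_j+e_j\qquad(z\in Y,\ p\le j\le k).\tag{14}$$

Write $D_i=\sum_{j=i}^kd_j$, $\Sigma_i=\sum_{j=i}^k\tau_j^2$ and $\bar e=\sum_{j=p}^ke_j$. We first prove

$$D_i\le\frac{\Sigma_i}{\gamma\tau_i^2}(d_i+e_i)+\frac4\nu\bar e\qquad(p\le i\le k).\tag{15}$$

*Step 1: moving averages.* Fix $i$, and set $T=\sqrt{20\Sigma_i/\nu}$ and $\beta_j=\tau_j/T$. Then $\sum_{j=i}^k\beta_j^2=\nu/20$, so $\beta_j<1/4$. Start from
$$\bar w^i=w^i+\frac{w^i-w^{i+1}}{\beta_i},\qquad\bar y^i=y^i,\qquad H_i=h(y^i,\cdot),\qquad\rho_i=\frac{e_i}{\beta_i}.$$
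For $i\le j\le k$, define
$$\bar w^{j+1}=(1-\beta_j)\bar w^j+\beta_jw^j,\qquad\bar y^{j+1}=(1-\beta_j)\bar y^j+\beta_jy^j,$$
$$H_{j+1}=(1-\beta_j)H_j+\beta_jh(y^j,\cdot),$$
$$\rho_{j+1}=(1-\beta_j)\rho_j+\beta_j\|w^j-\bar w^j\|^2-\nu d_j+e_j.$$
We claim that

$$-2TH_j(z)\le\|\bar w^j-z\|^2-\|w^j-z\|^2+\rho_j\qquad(z\in Y,\ i\le j\le k+1).\tag{16}$$

Dividing (14) at $j=i$ by $\beta_i$ gives $-2TH_i(z)\le2\langle\bar w^i-w^i,w^i-z\rangle+\rho_i$, which implies (16) for $j=i$. For the induction step, multiply (16) by $1-\beta_j$, add (14), and use
$$(1-\beta_j)\|\bar w^j-z\|^2+\beta_j\|w^j-z\|^2\le\|\bar w^{j+1}-z\|^2+\beta_j\|w^j-\bar w^j\|^2.$$

*Step 2: proof of (15).* We have $H_j=\sum_l\omega_lh(y^l,\cdot)$ and $\bar y^j=\sum_l\omega_ly^l$ with the same convex weights. By convexity and (M),
$$H_j(\bar y^j)\le\sum_{l,m}\omega_l\omega_mh(y^l,y^m)\le0.$$
Put $P_j=w^j-\bar w^j$ and $Q_j=\bar y^j-\bar w^j$. Taking $z=\bar y^j$ in (16), and then using the definition of $\rho_{j+1}$, we get

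$$\|P_j\|^2\le\rho_j+2\langle P_j,Q_j\rangle,\qquad\rho_{j+1}\le\rho_j+2\beta_j\langle P_j,Q_j\rangle-\nu d_j+e_j.\tag{17}$$

Also $\|Q_{j+1}\|\le(1-\beta_j)\|Q_j\|+\beta_j\sqrt{d_j}$. Summation and the Cauchy–Schwarz inequality give
$$\|Q_j\|+\sum_{l=i}^{j-1}\beta_l\|Q_l\|\le q:=\|Q_i\|+\sqrt{\nu D_i/20}.$$
Let $P=\max_{i\le j\le k+1}\|P_j\|$ and $F=\rho_i+\bar e$. It follows from (17) that
$$\|P_j\|^2+\nu\sum_{l=i}^{j-1}d_l\le F+2Pq\qquad(i\le j\le k+1).$$
Hence $P\le2q+\sqrt F$, and then $\nu D_i\le F+2Pq\le2F+5q^2$.

Since $\|w^i-w^{i+1}\|^2\le3d_i$ and $\beta_i<1/4$, we have $\|Q_i\|\le2\sqrt{d_i}/\beta_i$. Therefore
$$\nu D_i\le2\bar e+\frac{2e_i}{\beta_i}+\frac{40d_i}{\beta_i^2}+\frac\nu2D_i.$$
As $\beta_i^{-2}=20\Sigma_i/(\nu\tau_i^2)$, this proves (15).

*Step 3: passage to the last index.* Let $\hat D_i=D_i-4\bar e/\nu$ and $t_i=\tau_i^2/\Sigma_i\in(0,1]$. By (15), for $i<k$,
$$\hat D_{i+1}=\hat D_i-d_i\le(1-\gamma t_i)\hat D_i+e_i.$$
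Iterating,
$$d_k=D_k\le\exp\Big(-\gamma\sum_{i=p}^{k-1}t_i\Big)D_p+\frac5\nu\bar e.$$
With $\bar\tau=\lambda_*L_n\ge\tau_i$, we have
$$t_i\ge\frac{\tau_i^2}{\Sigma_{i+1}+\bar\tau^2}\ge\ln\frac{\Sigma_i+\bar\tau^2}{\Sigma_{i+1}+\bar\tau^2}.$$
Thus $\sum_{i=p}^{k-1}t_i\ge\ln(\Sigma_p/(2\bar\tau^2))$. Since $\Sigma_p\ge(k-p+1)\lambda_*^2/\kappa^2$, we obtain (13). □

**Theorem 3.1** *Let $f$ satisfy (M) and (C3)–(C5), and let the parameters satisfy (G) and (I). Then the sequence $\{x^k\}$ generated by Algorithm 3.1 converges weakly to a solution of (1).*

*Proof* Condition (M) implies (C1). Combined with (6), it gives

$$f(z,y^k)\le\kappa\big(\lambda_*^{-1}\sqrt{2d_k}\,\|y^k-z\|+cd_k\big)\qquad\forall z\in C.\tag{18}$$

Apply (11) with $w=w^{k+1}$ and $y=y^k$, so that $\|w-y\|^2\le2d_k$. By (18) at $z=Jw$,
$$\|w-Jw\|^2+\|y-Jw\|^2\le(4+\kappa)d_k+4\kappa\sqrt{2d_k}\,\|y-Jw\|\le13\kappa^2d_k+\|y-Jw\|^2.$$
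In view of (10),

$$\ell_{k+1}\le13\kappa^2L_n^5d_k\qquad(k<n).\tag{19}$$

Let $t=\min\{\gamma,s\}$, let $n$ be large, and put $m=\lfloor n/(2B_n+2)\rfloor=n^{1-o(1)}$. The interval $(n/2,n]$ contains $B_n+1$ disjoint blocks of $m$ consecutive integers. One of them, say $\{p,\dots,p+m-1\}$, contains no failure. For $p+m-1\le k\le n$, Lemma 3.5 gives
$$d_k\le V_k:=U_n+\frac5\nu\sum_{j=p}^k\ell_j,$$
where
$$U_n=\Big(\frac{2\kappa^2L_n^2}{m}\Big)^\gamma\sum_{j\le n}d_j+\frac{20R_n}{\nu}\sum_{j>n/2}\xi_j.$$
By Lemma 3.4 and (I), $U_n\le n^{-t+o(1)}$.

We have $V_{p+m-1}=U_n$. For later $k\le n$, $V_k=V_{k-1}$ if step $k$ succeeds. If it fails, (19) and $d_{k-1}\le V_{k-1}$ give $V_k\le(66\kappa^2L_n^5/\nu)V_{k-1}$. By Lemma 3.1(ii),
$$d_n\le(66\kappa^2L_n^5/\nu)^{B_n}U_n\le n^{-t+o(1)}.$$

Now (19) yields $\ell_n\le n^{-t+o(1)}$. Only $O(\sqrt i)$ indices in $[2^i,2^{i+1})$ are failures, so $\sum\sqrt{\ell_k}<\infty$. For $z\in S$, (4) implies
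$$\|x^{k+1}-z\|\le\|x^k-z\|+\xi_k+\sqrt{\ell_k},$$
and therefore $\lim\|x^k-z\|$ exists.

Finally, $\|x^k-y^k\|\le\xi_k+\sqrt{d_k}\to0$. A weak cluster point $\bar x$ of $\{x^k\}$ is thus one of $\{y^k\}$ and lies in $C$. By (18) and the weak lower semicontinuity of $f(z,\cdot)$, we have $f(z,\bar x)\le0$ for all $z\in C$. Lemma 2.2 gives $\bar x\in S$, and Lemma 2.3 completes the proof. □

## 4 Strong convergence result

Under an error bound, pseudomonotonicity suffices, and the same algorithm converges in norm.

**Theorem 4.1** *Let $f$ satisfy (C1), (C3)–(C5) and (E), and let the parameters satisfy (G) and (I). Then the sequence $\{x^k\}$ generated by Algorithm 3.1 converges strongly to some $x^*\in S$, and*
$$\|x^k-x^*\|\le k^{-t+o(1)},\qquad t=\min\{a/2,s\}.$$

*Proof* By Lemma 3.4, each interval $[2^i,2^{i+1})$ contains an index $p_i$ with $d_{p_i}\le2^{-i+o(i)}$. Lemma 2.1 gives $r(w^k)\le\max\{1,1/\lambda_*\}\sqrt{d_k}$. Let $z_i$ be the projection of $w^{p_i}$ onto $S$. Since $\|w^{p_i}\|\le2^{o(i)}$, condition (E) yields
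$$\|w^{p_i}-z_i\|\le2^{-ai/2+o(i)}.$$
The factor $G_n$ in (12) does not depend on $z$. Taking $z=z_i$, $p=p_i$ and $n=2^{i+2}$, we obtain

$$\max_{2^{i+1}\le k\le2^{i+2}}\|w^k-z_i\|\le2^{-ti+o(i)}.\tag{20}$$

The index $2^{i+2}$ belongs to two consecutive ranges in (20), so $\|z_{i+1}-z_i\|\le2^{-ti+o(i)}$. Hence $z_i$ converges to some $x^*\in S$, with $\|z_i-x^*\|\le2^{-ti+o(i)}$. The assertion follows from (20) and $\|x^k-w^k\|\le\xi_k=O(k^{-s})$. □

## 5 Application to the variational inequality problem

Let $A:\mathcal H\to\mathcal H$ be $L$-Lipschitz and put $f(x,y)=\langle Ax,y-x\rangle$. Then (1) is the variational inequality for $A$ on $C$, and (C3) and (C4) hold with $c=L/2$. Writing $P_K$ for the projection onto $K$, Algorithm 3.1 becomes
$$y^k=P_C(w^k-\lambda_kAw^k),\qquad x^{k+1}=P_{T_k}(w^k-\lambda_kAy^k),$$
with $g^k=Aw^k$ and $\eta_k=\langle Aw^k-Ay^k,x^{k+1}-y^k\rangle$.

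**Corollary 5.1** *Let $A$ be Lipschitz on $\mathcal H$ and pseudomonotone on $C$, let $S\ne\emptyset$, and assume (G) and (I).*

(i) *If $x\mapsto\phi(x)Ax$ is monotone on $C$ for some $\phi:C\to[1,\kappa]$, then $\{x^k\}$ converges weakly to a solution.*

(ii) *If $\mathcal H=\mathbb R^d$ and both $A$ and $C$ are semialgebraic, then $\|x^k-x^*\|=O(k^{-t})$ for some $x^*\in S$ and $t>0$.*

*Proof* Part (i) is a case of Theorem 3.1.

In (ii), the functions $r(x)=\|x-P_C(x-Ax)\|$ and $\operatorname{dist}(x,S)$ are continuous and semialgebraic on $\mathbb R^d$, and have the same zeros. For such a pair, [3, Theorem 2.6.6] provides an integer $N\ge1$ and a continuous semialgebraic function $h$ with $\operatorname{dist}(\cdot,S)^N=hr$. A continuous semialgebraic function on $\mathbb R^d$ has polynomial growth [3, Proposition 2.6.2]. Hence (E) holds, and Theorem 4.1 applies. □

## 6 Sharpness of the growth condition

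In this section $\lambda_1>0$ and $0<\mu_1<\mu_0<1/2$ are arbitrary. All examples are Lipschitz variational inequalities with $C=\mathcal H=\mathbb R^d$, so they satisfy (C2)–(C4). We take $\alpha_k=0$, which the algorithm always permits. Then
$$y^k=x^k-\lambda_kAx^k,\qquad x^{k+1}=x^k-\lambda_kAy^k,$$
$$\lambda_k\eta_k=\lambda_k^2\|Ax^k-Ay^k\|^2,\qquad\delta_k=\lambda_k^2\|Ax^k\|^2+\lambda_k\eta_k.$$
Put $\chi=\sqrt{\mu_0/(1-\mu_0)}<1$ and $M=\ln(1/\mu_1)$. We shall use two consequences of these formulas.

- **(F1)** Step $k$ fails if and only if $\|Ax^k-Ay^k\|>\chi\|Ax^k\|$. In every case $\lambda_{k+1}\ge\mu_1\lambda_k$.
- **(F2)** If $\lambda_k\ge\Lambda>1$, the $\lfloor\ln\Lambda/(2M)\rfloor+1$ steps starting at $k$ have stepsizes at least $\sqrt\Lambda$. A quantity multiplied by at least $\sqrt\Lambda$ in each of them grows by a factor of at least $\exp(\ln^2\Lambda/(4M))$.

Note also that a continuous $A:\mathbb R\to\mathbb R$ with $xAx>0$ for $x\ne0$ is pseudomonotone, with $S=\{0\}$.

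**Theorem 6.1** *Suppose that $\epsilon_k\to0$ and that (G) fails. Then some 2-Lipschitz $A:\mathbb R\to\mathbb R$ satisfies (C1)–(C5) and (E), while the iterates starting from $x^1=1$ are unbounded.*

*Consequently, when $\epsilon_k\to0$ and (I) holds, every run of Algorithm 3.1 converges on every problem satisfying (C1), (C3)–(C5) and (E) if and only if (G) holds.*

*Proof* Fix $p\ge1$ with $\sqrt{32M/p}<\limsup E_k/\sqrt{\ln k}$. Fix $\chi'\in(\chi,1)$ and $\sigma\in(1,2)$ with $\sigma\chi'<1$, and let $D=2\sigma/(\sigma-1)$.

Call $A$ *admissible* if it is 2-Lipschitz, $0<Ax/x\le1$ for $x\ne0$, and $Ax=x$ outside a compact subset of $[-1,1]\setminus\{0\}$. The same $\lambda_*$ serves for all such $A$. For $x^k\ne0$, direct calculation gives:

- **(a)** If $Ax^k=x^k$ and $\lambda_k>\chi$, then step $k$ fails and $x^{k+1}/x^k\ge3/4$. This ratio is at least $1$ if $\lambda_k\ge1$.
- **(b)** If $\lambda_k\le\chi'$, then $y^k/x^k\ge1-\chi'$ and $1-\chi'\le x^{k+1}/x^k\le1-\lambda_*\varsigma(1-\chi')$. Here $\varsigma$ is any lower bound for $Ax/x$ on the half-line containing $x^k$.

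Call the run *settled* if $x^k\ne0$ for all $k$ and $\lambda_k\le\chi'$ for large $k$. By (a) and $\epsilon_k\to0$, the identity has a settled run.

**Claim.** *Let $A$ be admissible with a settled run. For arbitrarily large $t$ there is an admissible $\tilde A$ such that:*

- *$\tilde A=A$ outside the set $e^{-t}/2\le|x|\le De^{-t}$, and $|\tilde Ax|\ge e^{-(2p+1)t}$ on this set;*
- *the run of $\tilde A$ is settled and contains an iterate with $|x^k|\ge e^t$.*

To deduce the theorem, apply the claim repeatedly, starting from the identity. Let $t\to\infty$ so fast that the modified sets are disjoint and avoid all points $x^k,y^k$ visited up to the previous large iterate. The limit function $A$ is 2-Lipschitz, satisfies $xAx>0$ for $x\ne0$, and has an unbounded run. On the modified sets $|Ax|\ge(|x|/D)^{2p+1}$, and elsewhere $Ax=x$. Thus
$$|x|\le D(1+|x|)|Ax|^{1/(2p+1)},$$
which is (E). The equivalence then follows from Theorem 4.1.

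We now prove the claim. By (b), the run of $A$ tends to $0$ geometrically and eventually has constant sign. By symmetry, suppose that this sign is positive. Let
$$\varsigma=\inf_{x\ne0}Ax/x>0,\qquad\omega=e^{-2pt},\qquad\Lambda=e^{\sqrt{8Mt}}.$$
Below, $t$ is large and implied constants do not depend on $t$. In Steps 1–3 we measure $x$ and $Ax$ in units of $e^{-t}$, which does not affect the stepsizes.

*Step 1: slowing down.* On $(0,D]$, put provisionally
$$\tilde Ax=\min\{x,\ \omega+\sigma\max\{x-2,0\}\}.$$
The run is unchanged until it meets $(0,D]$. This happens at an index that is $O(t)$ and tends to infinity with $t$. By then the run has passed all positive points where $Ax\ne x$.

In the remaining part of $[2,\infty)$ we have $\tilde Ax=\min\{x,\sigma v(x)\}$, where $v(x)=x-2+\omega/\sigma$. There $v\le\tilde A\le\sigma v$, and the slopes of $\tilde A$ are at least $1$. If $x^k\ge2$ and $\lambda_k\le\chi'$, then

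$$v(y^k)\ge(1-\sigma\chi')v(x^k).\tag{21}$$

If moreover $y^k\ge2$, then $x^{k+1}\ge y^k$ and
$$v(x^{k+1})\le\big(1-\lambda_*(1-\sigma\chi')\big)v(x^k).$$
Such a step fails whenever $\lambda_k>\chi$, so $\lambda_{k+1}\le\chi'$.

Since $v\ge\omega/\sigma$ on $[2,\infty)$, we reach $y^k<2$ within $O(t)$ steps. Then $v(x^k)=O(\omega)$ by (21). Each further step lowers $x^k$ by at least $\lambda_*\omega$. After $O(1)$ more steps, during which $\lambda_k\le1$ and all visited points are within $O(\omega)$ of $2$, we reach an index $n$ with $x^n\le2$. Thus $n\le Kt$, with $K$ independent of $t$.

*Step 2: growth of the stepsize.* Write $E(x)=E_{\lfloor x\rfloor}$. There are arbitrarily large $t$ with

$$E(e^{pt})-E(Kt)\ge2\ln\Lambda=\sqrt{32Mt}.\tag{22}$$

Indeed, suppose that the reverse inequality held for all large $t$. Since $E(x)=O(x)$, it would first give $E(x)=O(\ln x)$. It would then give $\limsup E_k/\sqrt{\ln k}\le\sqrt{32M/p}$, contrary to the choice of $p$. Fix $t$ satisfying (22).

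From index $n$ on, $\tilde Ax^k=\tilde Ay^k=\omega$ as long as the points remain in $[3/2,2]$, so these steps succeed. Let $N$ be the first index at which this uninterrupted growth gives $\lambda_N\ge\Lambda/\mu_1^2$. By (22), $N\le e^{pt}+1$, and $\lambda_N\le2\Lambda/\mu_1^2$. The distance travelled is $O(e^{pt}\Lambda\omega)=o(1)$, so indeed $x^N\in[3/2,2]$.

The last step has length at least $\Lambda\omega/2$, so no point of $(0,x^N)$ has been visited. We may therefore redefine $\tilde A$ there.

*Step 3: acceleration.* To the left of $x^N$ use
$$\tilde Ax=\frac{\chi}{\lambda_N}u(x),\qquad u(x)=x^N-x+\frac{\omega\lambda_N}{\chi}.$$
Put $\vartheta_k=\chi\lambda_k/\lambda_N$. Then
$$x^k-y^k=\vartheta_ku(x^k),\qquad u(x^{k+1})=(1+\vartheta_k+\vartheta_k^2)u(x^k),$$
and step $k$ fails exactly when $\vartheta_k>\chi$. By (F1), $\vartheta_k$ stays in $[\mu_1\chi,\chi']$.

Let $m>N$ be the first index with $u(x^m)\ge1/12$. Then $u(x^m)\le1/4$, $y^m\ge1$ and $x^m-y^m\ge\mu_1\chi/12$. Keep the above formula on $[x^m,x^N]$, and set
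$$\tilde Ay^m=\frac{x^m+1}{\lambda_m},\qquad\tilde Ax=x\ \text{ on }[0,1/2].$$
Interpolate linearly on $[1/2,y^m]$ and on $[y^m,x^m]$. The values on $[y^m,x^N]$ are at least $\omega$ and are $O(1/\Lambda)$. Hence $\tilde A$ is admissible and has the required lower bound. Moreover, $x^{m+1}=-1$ and $\lambda_{m+1}\ge\mu_1^2\lambda_N\ge\Lambda$.

*Step 4: escape.* We return to the original units. If $x^k\le-e^{-t}$ and $\lambda_k\ge\sqrt\Lambda$, then $y^k\ge(\lambda_k\varsigma-1)|x^k|>De^{-t}$. So $\tilde A=A$ at both points, and
$$x^{k+1}/x^k\ge\lambda_k\varsigma(\lambda_k\varsigma-1)\ge\sqrt\Lambda.$$
By (F2), the run reaches an iterate $x^k\le-e^{-t}e^{2t}=-e^t$.

*Step 5: return.* By (a), the following steps fail until $\lambda_k\le\chi$. Only $O(1)$ of them have $\lambda_k<1$, so the iterates stay below $-1$ meanwhile.

Afterwards, as long as $\lambda_k\le\chi'$, (b) keeps $x^k$ and $y^k$ on the negative half-line, where $\tilde A=A$. It also shows that at most $T$ of these steps have $Ax^k\ne x^k$, with $T$ independent of $t$. By (a), the stepsize cannot exceed $\chi(1+\varepsilon)^{T+1}$, where $\varepsilon=\sup_{k\ge n}\epsilon_k$. This bound is below $\chi'$ for large $t$. By induction, $\lambda_k\le\chi'$ holds from then on, and the run is settled. □

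The next example is monotone. In fact, it is the gradient of a smooth convex function.

**Theorem 6.2** *Let $\epsilon_k=\beta/((k+1)\sqrt{\ln(k+1)})$ with $\beta\ge12\sqrt M$, so that $E_k=2\beta\sqrt{\ln k}+O(1)$. Define $A(u,v)=(g(u),h(v))$ on $\mathbb R^2$ by*
$$g(u)=\min\{\max\{u,0\}^2,1\},\qquad h(v)=\begin{cases}v,&v\ge0,\\v/\ln(e+1/|v|),&v<0.\end{cases}$$
*Then $A$ is monotone and 2-Lipschitz with $A0=0$, and the iterates are unbounded for some starting point.*

*Proof* Both $g$ and $h$ have slopes in $[0,2]$. Write $x^k=(u_k,v_k)$ with $u_1,v_1>0$, and let $\bar\lambda_k=\lambda_1e^{E_k}\le k^{o(1)}$.

*The first coordinate.* If $u_k\le1$ and $\tau=\lambda_ku_k\le1/4$, then $u_{k+1}=u_k(1-\tau(1-\tau)^2)$. Hence
$$\lambda_k/4\le1/u_{k+1}-1/u_k\le\lambda_k.$$
Choose $u_1\le1$ so small that $\bar\lambda_k\le\frac\chi4\big(1/u_1+(k-1)\lambda_*/4\big)$ for all $k$. By induction, $\lambda_ku_k\le\chi/4$ and
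$$1/u_1+(k-1)\lambda_*/4\le1/u_k\le1/u_1+k\bar\lambda_k.$$
The first component of $Ax^k-Ay^k$ lies in $[0,\chi u_k^2/2]$.

*The second coordinate.* We have $v_k>0$ and

$$\frac{v_{k+1}}{v_k}=\begin{cases}1-\lambda_k+\lambda_k^2,&\lambda_k\le1,\\[4pt]1+\dfrac{\lambda_k(\lambda_k-1)}{\ln\big(e+1/((\lambda_k-1)v_k)\big)},&\lambda_k>1.\end{cases}\tag{23}$$

The second component of $Ax^k-Ay^k$ lies between $\min\{\lambda_k,1\}v_k$ and $\lambda_kv_k$.

Fix $\chi<\lambda'<\lambda''<1$ with $\lambda''/\lambda'<\mu_0/\mu_1$. From (F1) we obtain the following facts, in which the meaning of "large" does not depend on $v_1$.

- **(a)** A failure at $k$ requires $v_k>\chi u_k^2/(2\bar\lambda_k)$. For large $k$, it therefore requires $v_k\ge k^{-3}$.
- **(b)** Given $v_*>0$, step $k$ fails if $k$ is large, $\lambda_k>\lambda'$ and $v_k\ge v_*$.

There are infinitely many failures. Otherwise $\lambda_k\to\infty$ and $v_k$ is eventually increasing, which contradicts (b).

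Call a failure $N$ a *peak* if all steps in $[N^{2/3},N)$ succeed. The first failure is a peak. By (a) and $v_{k+1}\le(1+\bar\lambda_k^2)v_k$, it occurs as late as we wish if $v_1$ is small. It thus suffices to show that every sufficiently large peak $N$ is followed by an iterate with $v_k\ge N$ and by another peak.

*A large iterate.* At a large peak, $v_N\ge N^{-3}$ and
$$\ln\lambda_N\ge2\beta\big(1-\sqrt{2/3}\big)\sqrt{\ln N}-O(1)\ge\ln\Lambda,\qquad\Lambda:=e^{\beta\sqrt{\ln N}/3}.$$
While $\lambda_k\ge\sqrt\Lambda$, the ratio in (23) is at least $\Lambda/(8\ln N)\ge\sqrt\Lambda$. By (F2), $v_k$ reaches $N^{-3}N^{\beta^2/(36M)}\ge N$.

*The next peak.* From this iterate on, the steps fail until $\lambda_k\le\lambda'$. Indeed, $v_k$ does not decrease when $\lambda_k\ge1$. It is multiplied by at least $3/4$ in each of the $O(1)$ consecutive failures with $\lambda_k\in(\lambda',1)$. So (b) applies throughout with a fixed $v_*$.

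Later the stepsize exceeds $\lambda''$. Otherwise $v_k$ would decay geometrically, and by (a) the failures would cease. Let $n$ be the first such index, and let $n_0<n$ be the last index with $\lambda_{n_0}\le\lambda'$. Since $E_n-E_{\lfloor n/2\rfloor}\to0$, we have $n_0\le n/2$.

For $n_0<k<n$ we have $\lambda_k\in(\lambda',\lambda'']$. These steps succeed, because a failure would give $\lambda_{k+1}<\lambda'$. Hence $v_{n_0+1}<1$ by (b), and (23) gives $v_n\le e^{-2\omega n}$ for a constant $\omega>0$ depending only on $\lambda'$ and $\lambda''$.

For $n\le k\le n^{3/2}$ we have $\lambda_k\le n^{1/8}$. As long as $v_k\le e^{-\omega n}$, the ratio in (23) is at most $1+2n^{-3/4}/\omega$. The product of these bounds is at most $\exp(2n^{3/4}/\omega)<e^{\omega n}$. Thus $v_k\le e^{-\omega n}<k^{-3}$ on the whole range, and all these steps succeed by (a). The next failure comes after $n^{3/2}$ and is therefore a peak. □

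Finally, we show that (M) and (E) cannot simply be omitted.

**Theorem 6.3** *If $\sum\epsilon_k=\infty$, then some Lipschitz $A:\mathbb R\to\mathbb R$ satisfies (C1)–(C5), while the iterates starting from $x^1=1$ are unbounded.*

*Proof* We prescribe $A$ along the run, in stages $j=0,1,\dots$. Stage $j$ starts at an index $p$ with $x^p=(-2)^j$ and $\lambda_p\ge\mu_1\lambda_1$. By symmetry, assume $x^p=R=2^j$.

Let $\lambda_k$, $k\ge p$, be the stepsizes produced by uninterrupted success, and let $n\ge p$ be the first index with $\lambda_n\ge\lambda_1$. With $a_k=a_p(1+\chi)^{k-p}$, prescribe
$$Ax^k=a_k\quad(p\le k\le n),\qquad Ay^k=a_{k+1}\quad(p\le k<n).$$
By (F1), the steps $p,\dots,n-1$ do succeed, and $x^p>y^p>x^{p+1}>\dots>x^n>y^n$. Choose $a_p>0$ so that
$$x^p-y^n=\sum_{k=p}^{n-1}\lambda_ka_{k+1}+\lambda_na_n=R/2.$$
Summing a geometric series gives $\chi R/6\le\lambda_na_n\le R/2$. Now prescribe $Ay^n=(x^n+2R)/\lambda_n$. Then $x^{n+1}=-2R$ and $\lambda_{n+1}\ge\mu_1\lambda_1$, so the next stage can start.

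The points of stage $j$ lie in $(-1)^j[2^{j-1},2^j]$. The prescribed values have the same sign as the points, and modulus at most $3\cdot2^j/\lambda_1$. Within a stage, the difference quotients have modulus

- at most $1/(\mu_1\lambda_1)$ between $x^k$ and $y^k$ for $k<n$;
- zero between $y^k$ and $x^{k+1}$ for $k<n$;
- at most $18/(\chi\lambda_1)$ between $x^n$ and $y^n$.

Stages $j$ and $j+2$ are at distance at least $2^j$. Piecewise linear interpolation, with $A0=0$, therefore gives a Lipschitz function with $xAx>0$ for $x\ne0$. Its run visits every point $(-2)^j$. □
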